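# The Cost of Sampling Negatives from a Power of the Random-Walk Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (KDD 2020) argue that negative samples should follow $p_n(u|v)\propto p_d(u|v)^\alpha$ with $0<\alpha<1$. Because the positive distribution $p_d$ is given only implicitly, they sample from a surrogate. We ask what it costs to sample from the prescribed distribution itself, when $p_d$ is DeepWalk's distribution with a fixed window $T$ on an undirected graph with $n$ nodes and $m$ edges. For $T\ge4$ and $n\le m\le n^{4/3}$, we prove that drawing $k$ independent negatives for a given node takes
$$\Theta\Big(\min\Big\{m,\ \big(k\,m^{\alpha}n^{1-\alpha}\big)^{2/(1+3\alpha)}\Big\}\Big)$$
adjacency-list queries in the worst case. This holds for every $\alpha\in(0,1)$ at any fixed total variation error in $(0,1/2]$. For $\alpha>1/3$ it also holds for the expected cost of exact sampling. On graphs with $O(n)$ edges, one negative can therefore be drawn with $o(n)$ queries if and only if $\alpha>1/3$, and the cost at $\alpha=3/4$ is $\Theta(n^{8/13})$. We also show that $O(Tm)$ time suffices to draw an exact negative for every node at once, if the negatives of different nodes may be dependent.

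## 1 Introduction

Graph representation learning trains an encoder to separate positive node pairs from negative ones. Positive pairs are cheap: DeepWalk [2] obtains one from a short random walk. Yang et al. [1] studied how the negative distribution affects the objective and the risk, and recommended a sub-linear power $p_d^\alpha$ of the positive distribution.

Their algorithm, MCNS, does not sample from this distribution. A random walk produces samples from $p_d$ but does not reveal its probabilities. MCNS therefore substitutes the current inner products for $p_d$ and runs a Metropolis–Hastings chain. This leaves a basic question: **how expensive is it to follow the recommendation exactly?**

The difficulty is that the power magnifies rare nodes. A priori, probabilities as small as $\delta=n^{-1/\alpha}$ matter, because $n$ of them have total weight one. Resolving them by simulation takes $n^{1/\alpha}$ walks, which costs more than reading a sparse graph. Bidirectional estimators [11, 12] have average cost about $\sqrt{m/(n\delta)}$ for a single such probability. On sparse graphs this is $n^{2/3}$ at the exponent $\alpha=3/4$ familiar from word2vec [4], and it yields only an approximation of one entry.

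We determine the query complexity of the sampling problem up to constant factors, for fixed windows $T\ge4$ and a density range that includes $n\le m\le n^{4/3}$. The governing exponent is $2/(1+3\alpha)$. In the example above, a complete and exact sample costs $\Theta(n^{8/13})$ expected queries. To our knowledge, no sampler for this distribution with $o(m)$ queries on sparse graphs was known, even an approximate one.

Our algorithm, **S**table-**R**ace **N**egative **S**ampling (SRNS), starts from a known identity [5] that replaces the power by random stable weights. It explores backward from the large weights and forward from the source, and joins the two searches by random walks. The exponent comes from a structural fact: in a simple graph, a walk that spreads over many edges must also spread over many nodes, which enlarges the normalizer of $p_d^\alpha$. The matching lower bound hides the correct negatives among decoys that a forward search reaches too often and a backward search cannot cheaply recognize.

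## 2 Framework

### 2.1 Positive and Negative Distributions

Throughout, $G$ is a simple undirected graph on $V=\{1,\dots,n\}$ without isolated nodes. Node $u$ has degree $d_u$, and $P$ is the transition matrix of the simple random walk. Each edge gives two directed *arcs*.

Fix a window $T\ge1$ and an exponent $\alpha\in(0,1)$. DeepWalk's positive distribution at $v$ (see [3]) and the corresponding negative distribution are
$$p_v(u)=\frac1T\sum_{t=1}^TP^t(v,u),\qquad q_v(u)=\frac{p_v(u)^\alpha}{Z},\qquad Z=\sum_u p_v(u)^\alpha\ge1 .$$
We use the abbreviations
$$\beta=\frac{1+\alpha}{2\alpha},\qquad \gamma=\frac{2}{1+3\alpha},\qquad R=\min\big\{m,\ (k\,m^\alpha n^{1-\alpha})^{\gamma}\big\}.$$
Note that $\beta>1$ and $1+\beta=1/(\alpha\gamma)$. The letter $C$ denotes constants that depend only on $\alpha$ and $T$ and may change from line to line.

### 2.2 The Query Model

A sampler receives $n$, $v$ and $k$. In one query it may ask for the degree of any node, or for the $i$-th neighbor of any node. It outputs $k$ nodes. Its *error* is the total variation distance between the law of the output and $q_v^{\otimes k}$, and it is *exact* if the error is zero. As usual in exact simulation, we allow real arithmetic, elementary functions and uniform random reals.

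## 3 Understanding the Cost of Negative Sampling

We first relate the normalizer $Z$ to the geometry of the walk. We then use the extremal case of this relation, a complete bipartite graph, to prove the lower bound.

### 3.1 How does the normalizer constrain the walk?

For a nonnegative vector $f$ on $V$, define the *flow* on an arc $(w,x)$ to be $f(w)/d_w$.

**Theorem 1 (Few arcs carry the flow).** *Let $0\le t<T$ and $0\le f\le P^t(v,\cdot)$. List the flows of all arcs as $\phi_1\ge\phi_2\ge\cdots$. For every integer $N\ge1$,*
$$\sum_{j>N}\phi_j\le C\,Z^{1/\alpha}N^{1-\beta}.$$

**Proof.** Let $H$ consist of the first $j$ arcs. Let $a_w$ count the arcs of $H$ leaving $w$, and let $b_x$ count those entering $x$.

At most $\sqrt j/2$ nodes have $a_w>2\sqrt j$, and at most $\sqrt j/2$ have $b_x>2\sqrt j$. Since $G$ is simple, at most $j/4$ arcs lead from the first set to the second. Summing over the other arcs of $H$ gives
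$$\sum_w a_w^\alpha+\sum_x b_x^\alpha=\sum_{(w,x)\in H}\big(a_w^{\alpha-1}+b_x^{\alpha-1}\big)\ge\frac{3j}{4}(2\sqrt j)^{\alpha-1}\ge\frac38\,j^{(1+\alpha)/2}.$$

On the other hand, $P^t(v,w)\ge a_w\phi_j$ and $P^{t+1}(v,x)\ge b_x\phi_j$. Moreover $\sum_wP^i(v,w)^\alpha\le T^\alpha Z$ for $0\le i\le T$. For $i\ge1$ this follows from $P^i(v,\cdot)\le Tp_v$, and for $i=0$ from $Z\ge1$. Hence
$$\tfrac38\,j^{(1+\alpha)/2}\phi_j^\alpha\le2T^\alpha Z,$$
that is, $\phi_j\le CZ^{1/\alpha}j^{-\beta}$. Summing over $j>N$ proves the claim, since $\beta>1$. ∎

### 3.2 How many queries do negative samples require?

**Theorem 2 (Lower bound).** *Fix $\alpha\in(0,1)$ and $T\ge4$. There are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $n\le m\le n^2$ and $k\ge1$ satisfy*
$$(m/n)^{1+2\alpha}\le kn. \tag{1}$$
*If a sampler has error at most $1/2$ on every graph with $n$ nodes and at most $m$ edges, then it makes at least $cR$ expected queries on one of them.*

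Condition (1) holds for all $\alpha$ and $k$ when $m\le n^{4/3}$.

**Proof.** Fix an integer $L\ge4$ so large that
$$40\,T L^{\alpha-1}\le\frac1{19\cdot160\,T}. \tag{2}$$
Positive integers $s,g,D,b$ with $b\le D$ will be chosen at the end. The *base graph* has three kinds of components.

- The *source part* has nodes $\{v\}\cup A\cup A'$ with $|A|=|A'|=s$. Every node of $A$ is joined to $v$ and to every node of $A'$. The $s^2$ edges between $A$ and $A'$ are the *front edges*.
- Each of $g$ *groups* is a complete bipartite graph with $LD$ left nodes and $Lb$ right nodes. In each group we fix $L$ node-disjoint copies of $K_{D,b}$, with $D$ left and $b$ right nodes each, and call them *lanes*.
- The remaining nodes are covered by a matching, with one extra edge if their number is odd.

Each group independently receives a type. With probability $1/20$ it is *single*, and one uniformly chosen lane is active. With probability $1/L$ it is *full*, and all its lanes are active. Otherwise it is *empty*, and no lane is active.

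In every active lane choose a uniform edge $xy$, with $x$ on the left. Assign distinct front edges $aa'$ to the active lanes by a uniform injection. Then *swap* each pair: replace $aa'$ and $xy$ by $ax$ and $a'y$, keeping the positions in the adjacency lists. Degrees do not change. The graph remains simple because lanes are node-disjoint.

Two lemmas show that single groups are hard to find and yet carry much of the weight.

**Lemma 1.** *Suppose $gL\le s^2/2$. An algorithm that makes at most $Q_0=\min\{Db,s^2\}/(6L)$ queries and then names at most one group names a single group with probability at most $1/10$.*

**Proof.** We may assume the algorithm is deterministic and knows the base graph. Degree queries are then useless. A neighbor query concerns one base edge. We reveal whether that edge is intact and, if not, the edge with which it was swapped.

Fix a transcript of positive probability. Let $F$ be the set of lanes whose swap it reveals. Let $z_\ell$ count the edges of lane $\ell$ found intact, and let $z_0$ count the front edges found intact. Given that the set of active lanes is $\mathcal A\supseteq F$, the transcript has probability
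$$\Lambda(\mathcal A)=(Db)^{-|F|}\prod_{\ell\in\mathcal A\setminus F}\Big(1-\frac{z_\ell}{Db}\Big)\cdot\frac{(s^2-z_0-|F|)_{|\mathcal A|-|F|}}{(s^2)_{|\mathcal A|}},$$
where $(x)_j$ is the falling factorial. Adding a lane $\ell\notin\mathcal A$ multiplies $\Lambda$ by
$$\Big(1-\frac{z_\ell}{Db}\Big)\Big(1-\frac{z_0}{s^2-|\mathcal A|}\Big)\in\Big[1-\frac1{2L},\,1\Big].$$
Adding at most $L$ lanes therefore multiplies it by a factor in $[1/2,1]$.

The transcript determines the named group. Condition also on the active lanes of all other groups. There are three cases.

- If no lane of the named group is in $F$, the posterior odds of single against empty are at most $(1/20)/(1-1/20-1/L)\le1/10$.
- If exactly one is in $F$, the posterior odds of single against full are at most $\frac{1/(20L)}{(1/L)(1/2)}=1/10$.
- If two or more are in $F$, the group is not single.

Averaging proves the lemma. ∎

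Define the *weight* of a set of nodes as the sum of $p_v(u)^\alpha$ over the set, and put $\kappa=(LD)^{1-\alpha}s^{-2\alpha}$.

**Lemma 2.** *A single group has weight at least $\kappa/(4T)$, a full group has weight at most $2TL^\alpha\kappa$, and an empty group has weight zero. The nodes outside the groups have total weight at most $3s^{1-\alpha}$.*

**Proof.** Consider a single group in which $xy$ was swapped with $aa'$. For any left node $u$, the walks $v\to a\to x\to y'\to u$ through right nodes $y'\ne y$ give
$$P^4(v,u)\ge\frac1s\cdot\frac1{s+1}\cdot\frac{Lb-1}{Lb}\cdot\frac1{LD}\ge\frac1{4LDs^2}.$$
Since $T\ge4$, the group has weight at least $LD\,(4TLDs^2)^{-\alpha}\ge\kappa/(4T)$.

Next, $P^{t+1}(v,x)/d_x$ is the average of $P^t(v,w)/d_w$ over the neighbors $w$ of $x$. Thus $\max_wP^t(v,w)/d_w$ does not increase with $t$. At $t=1$ it is at most $s^{-2}$, so every step after the first uses a given arc with probability at most $s^{-2}$.

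The first step enters no group, and $2L$ arcs enter a full group. Such a group therefore has $p_v$-mass at most $2LT/s^2$. It has at most $2LD$ nodes, so by concavity its weight is at most
$$(2LD)^{1-\alpha}(2LT/s^2)^\alpha\le2TL^\alpha\kappa .$$

Empty groups and padding nodes are unreachable from $v$. The source part has at most $3s$ nodes and mass at most one, which gives the last bound. ∎

We return to Theorem 2. Suppose that the parameters satisfy
$$g\ge1600,\qquad gL\le s^2/2,\qquad k\,g\,D^{1-\alpha}\ge10^4\,T s^{1+\alpha}. \tag{3}$$
By Chebyshev's and Markov's inequalities, with probability at least $0.9$ there are at least $g/40$ single groups and at most $20g/L$ full groups. Let $w_1$, $w_L$ and $w_0$ be the total weights of the single groups, the full groups and the source part. On this event, Lemma 2 with (2) and (3) gives
$$w_1\ge\frac{g\kappa}{160T},\qquad w_L\le\frac{w_1}{19},\qquad kw_1\ge19w_0 .$$

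Call an output *successful* if some coordinate lies in a group and the first such coordinate lies in a single group. On the event above, a draw from $q_v^{\otimes k}$ is successful with probability at least
$$\Big(1-\big(1+w_1/w_0\big)^{-k}\Big)\frac{w_1}{w_1+w_L}\ge0.95^2 .$$
Averaged over the random graph, a sampler with error at most $1/2$ is thus successful with probability at least $0.9\cdot0.95^2-0.5>0.3$.

By Lemma 1, it is successful while making at most $Q_0$ queries with probability at most $0.1$. It therefore exceeds $Q_0$ queries with probability at least $0.2$, and its expected cost on some graph is at least $Q_0/5$.

It remains to choose the parameters. Put $d=m/n\in[1,n]$. The definition of $R$ and condition (1) give
$$d^2\le R\le m,\qquad R^{(1+3\alpha)/2}\le knd^\alpha,\qquad \frac{R^2}{m}\ge\min\Big\{m,\ (n^3/d)^{\frac{1-\alpha}{1+3\alpha}}\Big\}. \tag{4}$$
In particular, $R^2/m$ and $R/d\ge\sqrt R$ tend to infinity with $n$, uniformly in $m$ and $k$. Take a sufficiently small constant $\lambda=\lambda(\alpha,T)>0$, then take $n$ sufficiently large, and set
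$$D=\lceil\lambda R/d\rceil,\qquad b=\lceil\lambda d\rceil,\qquad g=\Big\lfloor\frac n{8L^2D}\Big\rfloor,\qquad s=\lfloor\sqrt{\lambda R}\rfloor .$$
Then $b\le D\le2\lambda R/d\le2\lambda n$ and $b\le2d$. Consequently $g\ge1600$ and $g\ge n/(16L^2D)$.

The groups together use at most $n/4$ nodes and $m/4$ edges, and so does the source part. The padding uses at most $n/2\le m/2$ edges. The graph thus has the required size.

By (4), $gL\le m/(\lambda R)\le s^2/2$ for large $n$, and
$$k\,g\,D^{1-\alpha}\ge\frac{knd^\alpha R^{-\alpha}}{16L^2}\ge\frac{R^{(1+\alpha)/2}}{16L^2}\ge\frac{s^{1+\alpha}}{16L^2\sqrt\lambda}.$$
Hence (3) holds. Finally $\min\{Db,s^2\}\ge\lambda^2R$, so we may take $c=\lambda^2/(30L)$. ∎

### 3.3 The Cost of the Sub-linear Principle

Theorem 4 in the next section attains this lower bound.

**Corollary 1.** *Under the hypotheses of Theorem 2, the optimal worst-case expected number of queries is $\Theta(R)$ for every fixed error in $(0,1/2]$. If $\alpha>1/3$, it is also $\Theta(R)$ for exact sampling.*

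**(Threshold)** For $T\ge4$ and $m=\Theta(n)$, one negative has the following cost.

| $\alpha$ | $\le 1/3$ | $1/2$ | $3/4$ | $9/10$ |
|---|---|---|---|---|
| queries | $\Theta(n)$ | $\Theta(n^{4/5})$ | $\Theta(n^{8/13})$ | $\Theta(n^{20/37})$ |

The exponent tends to $1/2$ as $\alpha\to1$, whereas $\alpha=1$ requires only one walk. Every fixed sub-linear power is thus polynomially more expensive than positive sampling.

**(Batching)** For $\alpha>1/3$ we have $\gamma<1$. The cost then grows sub-linearly in $k$, although the samples are exactly independent.

## 4 Method

### 4.1 Stable Reweighting

A *standard stable* variable is a positive random variable $S$ with $\mathbb E e^{-\lambda S}=e^{-\lambda^\alpha}$ for all $\lambda\ge0$. By Kanter's formula [8], it can be generated in constant time as
$$S=\frac{\sin\alpha U}{(\sin U)^{1/\alpha}}\Big(\frac{\sin(1-\alpha)U}{\xi}\Big)^{(1-\alpha)/\alpha},$$
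where $U$ is uniform on $(0,\pi)$ and $\xi$ is an independent exponential variable of rate one.

The next lemma is known. Part (i) is classical, and part (ii) is the identity behind the Stable-Min-Sampler of Pettie and Wang [5, Theorem 12].

**Lemma 3.** *Let $S$ and $(S_u)_{u\in V}$ be independent standard stable variables, and let $a\in\mathbb R_{\ge0}^V$ be nonzero.*

*(i) The sum $\sum_ua_uS_u$ has the law of $(\sum_ua_u^\alpha)^{1/\alpha}S$. Also $\mathbb ES^r<\infty$ for $0<r<\alpha$.*

*(ii) Given $(S_u)$, let the $\tau_u$ be independent exponential variables of rates $a_uS_u$. Unconditionally, $\arg\min_u\tau_u$ has law proportional to $a_u^\alpha$. It is independent of $(\min_u\tau_u)^\alpha$, which is exponential of rate $\sum_ua_u^\alpha$.*

**Proof.** For (i), compare Laplace transforms. For the moments, take expectations in $S^r=\frac r{\Gamma(1-r)}\int_0^\infty(1-e^{-\lambda S})\lambda^{-1-r}d\lambda$.

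For (ii), the $\tau_u$ are unconditionally independent, and
$$\Pr(\tau_u^\alpha>t)=\mathbb Ee^{-t^{1/\alpha}a_uS_u}=e^{-ta_u^\alpha}.$$
The claims are now standard properties of a minimum of independent exponentials. ∎

### 4.2 Sampling for All Nodes at Once

The stable weights do not depend on the source, so one propagation serves every node.

**Theorem 3 (All nodes).** *For every $\alpha\in(0,1)$ and $T\ge1$, one can draw $(X_v)_{v\in V}$ in $O(Tm)$ time so that each $X_v$ has law exactly $q_v$.*

**Proof.** Draw independent standard stable weights $S_u$. Put $h_0(w)=S_w$ and $Y_0(w)=w$. For $t=1,\dots,T$, compute $h_t=Ph_{t-1}$. At each node $w$, choose a neighbor $x$ with probability proportional to $h_{t-1}(x)$ and set $Y_t(w)=Y_{t-1}(x)$. Each round takes $O(m)$ time. By induction,
$$\Pr\big(Y_t(w)=u\mid(S_x)_{x\in V}\big)=\frac{P^t(w,u)S_u}{h_t(w)} .$$

For each $v$, choose $t\in\{1,\dots,T\}$ with probability proportional to $h_t(v)$ and output $X_v=Y_t(v)$. Given the weights, $X_v$ has law proportional to $p_v(u)S_u$. This is the conditional law of the minimizer in Lemma 3(ii) with $a=p_v$. ∎

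The outputs at different nodes are dependent in general. Running the procedure $k$ times gives each node $k$ independent exact negatives, which is what the node-by-node risk analysis of [1] assumes.

### 4.3 Stable-Race Negative Sampling

For a single source we simulate the race of Lemma 3 while reading as little of the graph as possible. Draw independent standard stable variables $S_u^{(c)}$ for all nodes $u$ and *colors* $c=1,\dots,2k$. From now on, write $S_u=\sum_cS_u^{(c)}$. The algorithm uses a budget $N$ and the threshold $\sigma=N^\beta$.

**Backward phase.** Let $B_0=\operatorname{diag}(S_u)$. For $i=0,\dots,T-1$, call a node *heavy* if its row of $B_i$ sums to more than $\sigma$. Split $B_i=B_i^++B_i^-$ into its heavy rows and its other rows, and set $B_{i+1}=PB_i^+$.

To compute $B_{i+1}$, it suffices to read the neighbors of each heavy node $x$ and their degrees. This takes at most $3d_x$ queries per heavy node. Induction on $\ell$ gives
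$$P^\ell B_0=B_\ell+\sum_{i=0}^{\ell-1}P^{\ell-i}B_i^-\qquad(\ell\le T). \tag{5}$$

**Forward phase.** Let $f_0=e_v$, the indicator row vector of $v$. For $t=0,\dots,T-1$, query the degrees on the support of $f_t$. This determines the flow on every outgoing arc, without revealing the arc's head. Select the $N$ arcs of largest flow, or all arcs of positive flow if there are fewer, and query their heads.

Write $f_tP=f_{t+1}+r_{t+1}$, where $f_{t+1}$ is the mass delivered by the selected arcs. The vector $f_{t+1}$ is known and has support of size at most $N$. The total residual mass $|r_{t+1}|$ is also known. A sample proportional to $r_{t+1}$ costs one query: choose an unselected arc in proportion to its flow and ask for its head. Induction on $t$ gives
$$e_vP^t=f_t+\sum_{j=1}^tr_jP^{t-j}\qquad(t\le T). \tag{6}$$

**Race.** Let $\mu(u)=Tp_v(u)S_u$. Combining (5) and (6),
$$\mu=\mu_0+\sum_{\ell=1}^T\sum_{i=0}^{\ell-1}\sum_{j=1}^{\ell-i}r_jP^{\ell-i-j}B_i^-,\qquad \mu_0=\sum_{\ell=1}^T\Big(e_vB_\ell+\sum_{i=0}^{\ell-1}f_{\ell-i}B_i^-\Big). \tag{7}$$
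The vector $\mu_0$ is known. We *emit* each node $u$ according to a Poisson process of rate $\mu_0(u)$, which needs no queries.

For each triple $(\ell,i,j)$ in (7), we also run an independent Poisson clock of rate $\sigma|r_j|$. When it rings, we draw a node from $r_j/|r_j|$ and walk $\ell-i-j$ steps from it, reaching a node $w$. We then emit $u$ with probability $B_i^-(w,u)/\sigma$, and emit nothing with the remaining probability. This is well defined because the rows of $B_i^-$ sum to at most $\sigma$. Each ring costs at most $2T$ queries.

> **Algorithm 1: SRNS.** Input: source $v$ and number of samples $k$.
> 1. Draw the variables $S_u^{(c)}$.
> 2. For $N=1,2,4,\dots$, attempt the backward phase with $\sigma=N^\beta$, aborting if it needs more than $N$ queries. Keep the first $N$ that succeeds.
> 3. Run the forward phase with this $N$.
> 4. Run the race. Give each emission of a node $u$ the color $c$ with probability $S_u^{(c)}/S_u$.
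> 5. Stop when $k$ distinct colors have appeared. Output the first node emitted in each of them, in order of appearance.

Repeated queries are answered from a cache, but still count toward the budget in step 2.

**Theorem 4 (Exact local sampling).** *For all $\alpha\in(0,1)$ and $T,k\ge1$, SRNS halts almost surely on every graph, and its output has law exactly $q_v^{\otimes k}$. Let $Q$ be its number of queries, and let $W=\sum_ud_u^\alpha$. Then $Q\le4m$ and*
$$\big(\mathbb E\sqrt Q\big)^2\le C\,(kW)^\gamma .$$
*If $\alpha>1/3$, then also $\mathbb EQ\le C(kW)^\gamma$.*

**Proof.** There are $n+2m\le4m$ distinct queries, which gives the first bound. For the others we ignore the cache. Let $\mathcal S$ denote the family of all stable variables. For a fixed graph, $\mathcal S$ determines the outcome of steps 2 and 3. We control the final budget $N$ and the duration $\tau$ of the race separately.

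**Lemma 4.** *For each fixed $0<r<1/\gamma$, we have $\mathbb EN^r=O\big((kW)^{\gamma r}\big)$.*

**Proof.** By (5), $B_i\le P^iB_0$ entrywise. Stationarity gives $\sum_xd_xP^i(x,u)=d_u$. With $Y=\sum_ud_uS_u$, the backward phase therefore needs at most
$$\frac3\sigma\sum_{i<T}\sum_xd_x\sum_uP^i(x,u)S_u=\frac{3TY}{N^\beta}$$
queries. The attempt succeeds once $N^{1+\beta}\ge3TY$. Since $1+\beta=1/(\alpha\gamma)$, the final budget satisfies $N\le1+2(3TY)^{\alpha\gamma}$.

By Lemma 3(i), $Y$ has the law of $(2kW)^{1/\alpha}S$ for a standard stable $S$. The moment $\mathbb ES^{\alpha\gamma r}$ is finite because $\gamma r<1$. ∎

**Lemma 5.** *The output has law $q_v^{\otimes k}$. Every positive moment of $Z^{1/\alpha}\tau$ is bounded independently of $G$, $v$ and $k$.*

**Proof.** Condition on $\mathcal S$. By (7) and the marking and superposition properties of Poisson processes, the emissions of node $u$ in color $c$ form a Poisson process of rate $Tp_v(u)S_u^{(c)}$. These processes are independent over the pairs $(u,c)$.

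Let $X_c$ and $\tau_c$ be the node and time of the first emission in color $c$. Their conditional law depends only on the weights of that color. The pairs $(X_c,\tau_c)$ are thus unconditionally independent.

By Lemma 3(ii), $X_c$ has law $q_v$ and is independent of $\tau_c$, and $T^\alpha Z\tau_c^\alpha$ is exponential of rate one. The algorithm selects and orders $k$ colors using only the times $\tau_c$. Its outputs are therefore independent with law $q_v$.

The time $\tau$ is the $k$-th smallest of the $2k$ times $\tau_c$. For independent exponentials $\xi_i$ of rate one,
$$T^\alpha Z\tau^\alpha\ \overset{d}{=}\ \sum_{i=1}^k\frac{\xi_i}{2k-i+1}\ \le\ \frac1k\sum_{i=1}^k\xi_i .$$
By convexity, each moment of order at least one of the last average is at most the corresponding moment of $\xi_1$. ∎

We now add up the queries. Step 2 uses at most $2N$, and step 3 uses at most $2TN$.

By (6), $f_t\le P^t(v,\cdot)$, so Theorem 1 gives $|r_j|\le CZ^{1/\alpha}N^{1-\beta}$. There are at most $T^3$ clocks that require queries. Their total rate is
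$$\rho\le T^3N^\beta\cdot CZ^{1/\alpha}N^{1-\beta}\le CNZ^{1/\alpha}.$$
Given $\mathcal S$, the time $\tau$ is a stopping time for the marked Poisson processes. The expected number of rings up to $\tau$ is therefore $\rho\,\mathbb E[\tau\mid\mathcal S]$. Hence
$$\mathbb E[Q\mid\mathcal S]\le CN(1+M),\qquad M=\mathbb E\big[Z^{1/\alpha}\tau\mid\mathcal S\big].$$
By Lemma 5 and Jensen's inequality, every positive moment of $M$ is bounded.

Let $0<\theta\le1$ satisfy $\theta<1/\gamma$, and pick $r\in(\theta,1/\gamma)$. Jensen's inequality, Hölder's inequality and Lemma 4 give
$$\mathbb EQ^\theta\le C\,\mathbb E\big[N^\theta(1+M)^\theta\big]\le C\,(\mathbb EN^r)^{\theta/r}\le C\,(kW)^{\gamma\theta}.$$
Since $1/\gamma=(1+3\alpha)/2$, we may always take $\theta=1/2$. We may take $\theta=1$ when $\alpha>1/3$. ∎

**Proof of Corollary 1.** The lower bounds are Theorem 2. By concavity, $W\le(2m)^\alpha n^{1-\alpha}$, so Theorem 4 gives the exact upper bound for $\alpha>1/3$.

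For general $\alpha$ and error $\eta$, stop SRNS with an arbitrary output if it would exceed $C\eta^{-2}(km^\alpha n^{1-\alpha})^\gamma$ queries. By Markov's inequality applied to $\sqrt Q$, this happens with probability at most $\eta$. The bound $Q\le4m$ still holds. ∎

SRNS never estimates $Z$. A large normalizer permits more residual flow in Theorem 1, but it shortens the race by the same factor. Theorem 4 bounds graph queries, not running time: as written, step 1 draws all $2kn$ weights.

## 5 Related Work

**Negative sampling.** The target $p_d^\alpha$ is due to Yang et al. [1]. Later samplers with guarantees, such as those of Monath et al. [19] and Yau et al. [18], target the softmax of the current model, whose unnormalized probabilities can be evaluated directly. Here a single unnormalized probability is already expensive.

**Sampling from powers.** Jayaram and Woodruff [15] give $L_p$ samplers for turnstile streams with inverse-polynomial error. Cohen and Geri [7] treat concave functions of frequencies, and Pettie and Wang [5, 6] obtain exact samplers from subordinators. Our use of stable weights is theirs. Kutzkov [16] propagates sketches through a graph to draw coordinated neighborhood samples. Theorem 3 is a short combination of such propagation with the stable identity. All of these methods process the whole input. Yan et al. [17] give optimal exact samplers for integer powers of a distribution that is accessible only through samples.

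**Local computation of random-walk probabilities.** Forward and backward push come from [9, 10]. Lofgren, Banerjee and Goel [11] combine backward push with random walks, both to estimate personalized PageRank and to sample from a given target set. Banerjee and Lofgren [12] treat walks of fixed length. Our backward phase follows this approach. Bertram et al. [13] prove bounds for estimation in directed graphs that are tight up to logarithmic factors, and Bertram and Jensen [14] study undirected graphs. Degree-preserving edge swaps are a standard tool in this literature. The new ingredients here are the flow bound of Theorem 1, the exact race built on it, and the single/full/empty construction that turns swaps into a lower bound for sampling.

## 6 Conclusion

The negative distribution recommended by Yang et al. can be sampled exactly for DeepWalk. For a fixed window, one linear-time propagation serves all nodes. For a single node, with $T\ge4$ and $n\le m\le n^{4/3}$, the query complexity of $k$ independent negatives is $\Theta(\min\{m,(km^\alpha n^{1-\alpha})^{2/(1+3\alpha)}\})$ at constant error. For $\alpha>1/3$, exactness costs only a constant factor more in expectation.

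The upper bound holds at every density and for every window. We have not shown it to be tight when condition (1) fails or when $T\le3$. Whether exact negatives improve on the self-contrast surrogate in downstream tasks is an empirical question that we have not tested.
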